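\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\widetilde{\theta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Boundedness is Enough: A Short Convergence Proof\\
for Adaptive Gradient Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive gradient correction (AGENT) is an optimizer for sparse training
that multiplies the SVRG correction by a data-dependent weight. Its
nonconvex convergence theorem, due to Lei, Xu, Zhang, He and Mallick, was
proved with a Lyapunov function whose coefficients solve a backward
recursion. We prove the theorem from one variance estimate and one
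telescoping sum. The reason this is possible is that the noise term of the
theorem is large enough to pay for the entire variance of the corrected
gradient. The distance to the snapshot therefore never has to be
estimated, and the descent argument for SGD applies. The resulting
constants are explicit and at least as good as any that the original
analysis admits. The proof allows every epoch length and random weights,
and it needs smoothness only of the average loss.
\end{abstract}

\section{Introduction}

Gradient correction methods use gradients at an earlier point, the
snapshot, to cancel noise in the current gradient. In sparse training the
two gradients can be weakly correlated. For this reason \citet{lei}
proposed AGENT, which gives the correction an adaptive weight. Their
Theorem~1 bounds the expected squared gradient norm by an optimization term
plus a noise term.

The proof in \citep{lei} takes four lemmas. It tracks the distance to the
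snapshot, adds a time-varying multiple of its square to the loss, and
defines the multipliers by a backward recursion. It then solves the
recursion and estimates both the largest multiplier and the sum of the
multipliers, for a particular epoch length. This suggests two questions.

\medskip\noindent
\textbf{\textit{Question 1.}} \textit{Does the theorem require any control
of the distance to the snapshot?}

\smallskip
It does not. If sample gradients have norm at most $\sigma$ and the weight
lies in $[0,1]$, then the corrected gradient on a batch of size $n$ has
variance at most $4\sigma^2/n$, wherever the snapshot is. Together with
unbiasedness, this is all that the proof needs to know about the
correction.

\medskip\noindent
\textbf{\textit{Question 2.}} \textit{Does such a coarse estimate weaken
the theorem?}

\smallskip
Again it does not. The theorem contains constants $\nu$ and $\kappa$ that
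are specified only in the appendix of \citep{lei}, so recovering the shape
of the bound would not be enough. We compare with that specification. For
the same step size, our $\nu$ is larger and our $\kappa$ is no larger, so
both terms of the bound improve.

\medskip
In this work, we give the resulting proof in full in
Appendix~\ref{app:proof}. It takes less than a page and relies on no cited
result. The comparison of constants is Remark~\ref{rem:constants}.
Appendix~\ref{app:extra} contains two complements on the noise term, which
the proof does not use.

\section{Related Work}

\textbf{Stochastic Gradient Descent: }Taking expectations in the smoothness
inequality and summing over the steps is the analysis of nonconvex SGD by
\citet[Theorem~2.1(a)]{gl}. The descent and summation steps of our proof
are theirs, and we write them out. Our contribution is to show that this
argument, with a triangle inequality for the variance, gives the AGENT
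theorem with no loss in its constants.

\medskip\noindent
\textbf{Variance Reduction: }SVRG is due to \citet{jz}. Nonconvex rates
were proved by \citet{ah} and \citet{reddi}, and the Lyapunov argument of
\citep{lei} is adapted from the latter. \citet{lili} analyze a proximal
SVRG without a Lyapunov function. These analyses treat the weight $1$ and
smooth sample losses, and they all control the variance through the
distance to the snapshot.

\medskip\noindent
\textbf{Weighted Corrections: }A weighted correction also appears in the
$\alpha$-SVRG method of \citet{yin}, which \citet{xiao} analyze under
strong convexity. We know of no earlier proof of the AGENT theorem other
than the one in \citep{lei}.

\section{Preliminaries: Adaptive Gradient Correction}

Let $l=\frac1N\sum_{i=1}^N l_i$, where each $l_i:\R^d\to\R$ is
differentiable, and write $g_i=\nabla l_i$ and $g=\nabla l$. Let $\theta_*$
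minimize $l$, let $\theta_0$ be the starting point, and put
$\Delta=l(\theta_0)-l(\theta_*)$.

AGENT \citep[Algorithm~2]{lei} runs for $T$ epochs of $m$ steps. We number
the $K=Tm$ steps consecutively, so that the snapshot at step $k$ is
$\ts_k=\theta_{m\lfloor k/m\rfloor}$. The update is
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k-\eta u_k,\qquad
u_k=\frac1n\sum_{i\in B_k}\Big(g_i(\theta_k)-c_k\,g_i(\ts_k)\Big)
+c_k\,g(\ts_k).
\end{equation}
The weight $c_k$ is chosen before the batch $B_k$ is drawn, and $\E_k$
denotes expectation conditional on everything before that draw.
Conditionally, $B_k$ is a uniform sample of $n$ indices, with or without
replacement. The output is $\theta_\pi$, where $\pi$ is uniform on
$\{0,\dots,K-1\}$ and independent of the run.

In \citep{lei}, $c_k$ is the product of an adaptive weight in $[0,1]$,
estimated from loss values once per epoch, and a scaling parameter $\gamma$
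between $0$ and $1$. Thus $c_k\in[0,1]$. The rule that produces the weight
plays no role below.

\section{Method}

The batch enters Eq.~(\ref{eq:update}) only through the vectors
\begin{equation}\label{eq:v}
v_i=g_i(\theta_k)-c_k\,g_i(\ts_k),\qquad i=1,\dots,N.
\end{equation}
The original analysis splits them as
\begin{equation}\label{eq:split}
v_i=(1-c_k)\,g_i(\theta_k)+c_k\big(g_i(\theta_k)-g_i(\ts_k)\big).
\end{equation}
In its bound for $\E\|u_k\|^2$, the first part contributes
$4(1-c_k)^2\sigma^2/n$. The second contributes a multiple of
$\|\theta_k-\ts_k\|^2$, and the Lyapunov function is there to absorb it. In
the last step of that proof, $(1-c_k)^2$ is replaced by $1$. The theorem
thus allows for noise of size $4\sigma^2/n$ at every step.

We leave $v_i$ unsplit. For $c_k\in[0,1]$ we have $\|v_i\|\le2\sigma$, so
the whole variance of $u_k$ fits within the same allowance
$4\sigma^2/n$. Nothing remains for a Lyapunov function to absorb.

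\section{Theoretical Justification}

We work under the two assumptions of \citep{lei}.

\begin{assumption}[$L$-smooth]\label{as:smooth}
$\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\R^d$.
\end{assumption}

\begin{assumption}[$\sigma$-bounded]\label{as:bounded}
$\|g_i(x)\|\le\sigma$ for every $i$ and every $x\in\R^d$.
\end{assumption}

The following is Theorem~1 of \citep{lei}, with the step size used there
and with explicit constants. The weights of AGENT are covered by
$\bar c=1$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:bounded} hold, and let
$|c_k|\le\bar c$ for all $k$, where $\bar c$ is a constant. Take any
$\mu,\alpha>0$ such that $\eta=\mu n/(LN^\alpha)$ satisfies $L\eta<2$, and
set
\[
\nu=\mu\Big(1-\frac{L\eta}{2}\Big),\qquad
\kappa=\frac{(1+\bar c)^2}{4}\,m .
\]
Then, for all $m,T\ge1$ and $K=Tm$,
\begin{equation}\label{eq:main}
\E\|g(\theta_\pi)\|^2\le
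\frac{\big(l(\theta_0)-l(\theta_*)\big)LN^\alpha}{Kn\nu}
+\frac{2\kappa\mu^2\sigma^2}{N^\alpha m\nu}.
\end{equation}
\end{theorem}

The remarks below relate this statement to the original one.

\begin{remark}[Comparison of Constants]\label{rem:constants}
Appendix~A.5 of \citep{lei} specifies its constants, which we call $\nu'$
and $\kappa'$, by the conditions
\[
0<\frac{n\nu'}{LN^\alpha}\le
\eta-\frac{b^s_{t+1}\eta}{\zeta}-L\eta^2-2b^s_{t+1}\eta^2,
\qquad
\sum_{t=0}^{m-1}\big(L+2b^s_{t+1}\big)\le\kappa'L .
\]
Here $\zeta>0$, and $b^s_t\ge0$ is the Lyapunov coefficient at step $t$ of
epoch $s$. Dropping the terms that contain $b^s_{t+1}$ gives
\[
0<\nu'\le\mu(1-L\eta),\qquad \kappa'\ge m .
\]
Hence every step size admitted there has $L\eta<1$ and is covered by
Theorem~\ref{thm:main}. For $\bar c\le1$ we have $\nu>\nu'$ and
$\kappa\le m\le\kappa'$. So Eq.~(\ref{eq:main}) implies the original bound
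for every admissible pair $(\nu',\kappa')$, with the same $\mu$ and
$\alpha$.
\end{remark}

\begin{remark}[Epochs and Steps]
In \citep{lei} the first denominator contains a quantity $T$ that counts
epochs in the main text and steps in the appendix. Eq.~(\ref{eq:main}) has
the number of steps, which is the stronger reading and implies the other.
\end{remark}

\begin{remark}[Fewer Hypotheses]
The original proof sets $m=N^{3\alpha/2}/(\mu n)$, treats the weight of
each epoch as a constant, and uses smoothness of every $l_i$ in its
Lemma~1. Here $m$ is arbitrary, the weights may depend on the past, and
only $l$ has to be smooth.
\end{remark}

\begin{remark}[Size of the Noise Term]
In both analyses $\kappa$ cancels the factor $m$ in the second denominator.
For weights bounded away from $1$, this is unavoidable.
Proposition~\ref{prop:lower} gives a loss on which the error stays of order
$L\eta\sigma^2/n$ for every $m$. For weights in $[0,0.1]$, which
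corresponds to the choice $\gamma=0.1$ in \citep{lei}, it matches our noise
term within a factor of $6$.
\end{remark}

\begin{remark}[Comparison with SVRG]
Lemma~4 of \citep{lei} still carries the factor $(1-c_k)^2$, which vanishes
for SVRG and is discarded in the theorem. If every $l_i$ is smooth and
$\mu$ is small enough, this factor can also be obtained without a Lyapunov
function (Proposition~\ref{prop:svrg}).
\end{remark}

\section{Discussion and Conclusion}

The convergence theorem for AGENT follows from two properties of the
corrected gradient: it is unbiased, and its variance is at most
$(1+\bar c)^2\sigma^2/n$. The proof also shows the reach of the theorem.
The bound in Eq.~(\ref{eq:main}) is smallest at $\bar c=0$, which is SGD.
It guarantees that a bounded correction costs at most a constant factor in
the noise term, but it does not explain the acceleration observed in
\citep{lei}. That would require information on the correlation between old
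and new gradients.

Like the original theorem, ours concerns the update in
Eq.~(\ref{eq:update}), without mask changes or adversarial perturbations.
The range of the weights is a hypothesis in both. It can be enforced by
clipping the loss-based estimate.

\begin{thebibliography}{9}

\bibitem[Allen-Zhu and Hazan(2016)]{ah}
Z.~Allen-Zhu and E.~Hazan.
Variance reduction for faster non-convex optimization.
\emph{ICML}, 2016. arXiv:1603.05643.

\bibitem[Ghadimi and Lan(2013)]{gl}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic
programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Johnson and Zhang(2013)]{jz}
R.~Johnson and T.~Zhang.
Accelerating stochastic gradient descent using predictive variance
reduction. \emph{NeurIPS}, 2013.

\bibitem[Lei et~al.(2024)]{lei}
B.~Lei, D.~Xu, R.~Zhang, S.~He, and B.~Mallick.
Balance is essence: Accelerating sparse training via adaptive gradient
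correction.
\emph{Conference on Parsimony and Learning}, PMLR 234:341--378, 2024.
arXiv:2301.03573.

\bibitem[Li and Li(2018)]{lili}
Z.~Li and J.~Li.
A simple proximal stochastic gradient method for nonsmooth nonconvex
optimization. \emph{NeurIPS}, 2018. arXiv:1802.04477.

\bibitem[Reddi et~al.(2016)]{reddi}
S.~J. Reddi, A.~Hefny, S.~Sra, B.~P\'oczos, and A.~Smola.
Stochastic variance reduction for nonconvex optimization.
\emph{ICML}, 2016. arXiv:1603.06160.

\bibitem[Xiao et~al.(2025)]{xiao}
S.~Xiao, S.~Park, and S.~Vlaski.
Convergence analysis of $\alpha$-SVRG under strong convexity.
arXiv:2503.12454, 2025.

\bibitem[Yin et~al.(2023)]{yin}
Y.~Yin, Z.~Xu, Z.~Li, T.~Darrell, and Z.~Liu.
A coefficient makes SVRG effective. arXiv:2311.05589, 2023.

\end{thebibliography}

\appendix

\section{Appendix: Proof of the Convergence Rate}\label{app:proof}

We recall the variance of a sample mean and then prove the theorem. All
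expectations are finite, because $\|u_k\|\le(1+2\bar c)\sigma$ makes each
iterate bounded.

\subsection{Lemma}

\begin{lemma}\label{lem:mean}
Let $v_1,\dots,v_N\in\R^d$ have mean $\bar v$, and let $B$ be a uniform
sample of $n$ indices, with or without replacement. Then
$e=\frac1n\sum_{i\in B}(v_i-\bar v)$ satisfies $\E e=0$ and
$\E\|e\|^2\le\frac1n\max_i\|v_i\|^2$.
\end{lemma}

\begin{proof}
The vectors $w_i=v_i-\bar v$ sum to zero, so $\E e=0$. Expand
$n^2\E\|e\|^2$. Each of the $n$ diagonal terms equals
$\frac1N\sum_i\|v_i\|^2-\|\bar v\|^2\le\max_i\|v_i\|^2$. Each cross term is
$0$ with replacement, and is $-\sum_i\|w_i\|^2/(N(N-1))\le0$ without
replacement.
\end{proof}

\subsection{Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the past at step $k$. The vectors
$v_i=g_i(\theta_k)-c_kg_i(\ts_k)$ have norm at most $(1+\bar c)\sigma$, and
Eq.~(\ref{eq:update}) says that
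$e_k:=u_k-g(\theta_k)=\frac1n\sum_{i\in B_k}(v_i-\bar v)$. By
Lemma~\ref{lem:mean},
\begin{equation}\label{eq:var}
\E_ke_k=0,\qquad \E_k\|e_k\|^2\le\frac{(1+\bar c)^2\sigma^2}{n}.
\end{equation}
Integrating Assumption~\ref{as:smooth} along the step gives
\[
l(\theta_{k+1})\le l(\theta_k)-\eta\langle g(\theta_k),u_k\rangle
+\frac{L\eta^2}{2}\|u_k\|^2 .
\]
Substitute $u_k=g(\theta_k)+e_k$ and take expectations, so that the terms
linear in $e_k$ vanish. Summing over $k<K$ and using
$l(\theta_K)\ge l(\theta_*)$, we get
\begin{equation}\label{eq:sum}
\eta\Big(1-\frac{L\eta}{2}\Big)\sum_{k<K}\E\|g(\theta_k)\|^2
\le\Delta+\frac{L\eta^2}{2}\sum_{k<K}\E\|e_k\|^2 .
\end{equation}
The left side equals $\frac{Kn\nu}{LN^\alpha}\E\|g(\theta_\pi)\|^2$. By
Eq.~(\ref{eq:var}) and $L\eta=\mu n/N^\alpha$,
\[
\E\|g(\theta_\pi)\|^2\le\frac{\Delta LN^\alpha}{Kn\nu}
+\frac{(1+\bar c)^2\mu^2\sigma^2}{2N^\alpha\nu}.
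\]
Since $(1+\bar c)^2/2=2\kappa/m$, this is Eq.~(\ref{eq:main}).
\end{proof}

\section{Additional Results on the Noise Term}\label{app:extra}

Neither result here is needed for Theorem~\ref{thm:main}. Throughout,
$h=L\eta=\mu n/N^\alpha$.

\subsection{Weights Away from One}

The noise term of Theorem~\ref{thm:main} equals
$(1+\bar c)^2h\sigma^2/(n(2-h))$. The familiar computation of the
stationary variance of SGD on a quadratic gives a lower bound of the same
form.

\begin{proposition}\label{prop:lower}
Let $N$ be even, let $h\le1$, and sample with replacement. There are convex
$L$-smooth losses $l_i$ on $\R$ satisfying Assumption~\ref{as:bounded} such
that, starting from $\theta_0=\theta_*$, for every $m$ and all weights
$0\le c_k\le\bar c<1$,
\[
\liminf_{T\to\infty}\E|g(\theta_\pi)|^2\ge
\frac{(1-\bar c)^2h\sigma^2}{4n(2-h)} .
\]
\end{proposition}

\begin{proof}
Put $a=\sigma/2$. Let $l$ be a Huber loss with
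$l'(x)=\max\{-a,\min\{a,Lx\}\}$, so that $\theta_*=0$. Let
$l_i(x)=l(x)+as_ix$, where half of the $s_i$ equal $1$ and half equal $-1$.
These losses have the stated properties, and
$u_k=l'(\theta_k)+(1-c_k)a\bar s_k$, where $\bar s_k$ is the mean of the
$s_i$ over $B_k$.

Write $y_k=L\theta_k$. If $|y_k|\le a$, then $g(\theta_k)=y_k$ and
\[
y_{k+1}=(1-h)y_k-h(1-c_k)a\bar s_k\in[-a,a].
\]
Since $y_0=0$, this holds for all $k$. From $\E_k\bar s_k=0$ and
$\E_k\bar s_k^2=1/n$ we obtain
\[
\E y_{k+1}^2\ge(1-h)^2\,\E y_k^2+\frac{h^2(1-\bar c)^2a^2}{n}.
\]
Hence $\liminf_k\E y_k^2\ge h(1-\bar c)^2a^2/(n(2-h))$, and the same bound
holds for the lower limit of the averages over $k<K$.
\end{proof}

\subsection{Weights Close to One}

The next proof uses the splitting in Eq.~(\ref{eq:split}), which comes from
\citep{lei}. It then sums the distances to the snapshot directly, a
standard device in analyses of SVRG and local SGD (compare
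\citep{ah,lili}).

\begin{proposition}\label{prop:svrg}
Let Assumption~\ref{as:bounded} hold, and let every $l_i$ be $L$-smooth.
Suppose that $|c_k|\le\bar c$ and $|1-c_k|\le\delta$ for all $k$, and that
$h\le1$, $\bar c^2\mu\le1/8$ and $m\le N^{3\alpha/2}/(\mu n)$. Then
Eq.~(\ref{eq:main}) holds with
\[
\nu=\mu\Big(1-\frac h2-2\bar c^2\mu\Big)\ge\frac\mu4,\qquad
\kappa=\delta^2m .
\]
\end{proposition}

\begin{proof}
Let $G=\sum_{k<K}\E\|g(\theta_k)\|^2$ and $V=\sum_{k<K}\E\|e_k\|^2$. For
$k=sm+t$ with $0\le t<m$ we have
$\theta_k-\ts_k=-\eta\sum_{j=sm}^{k-1}(g(\theta_j)+e_j)$. The $e_j$ are
martingale differences and hence orthogonal. With the Cauchy--Schwarz
inequality for the gradients, this gives
\[
\E\|\theta_k-\ts_k\|^2\le
2\eta^2\sum_{j=sm}^{k-1}\Big(t\,\E\|g(\theta_j)\|^2+\E\|e_j\|^2\Big).
\]
The sum of these bounds over $k<K$ is at most $\eta^2(m^2G+2mV)$.

By Eq.~(\ref{eq:split}),
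$\|v_i\|^2\le2\delta^2\sigma^2+2\bar c^2L^2\|\theta_k-\ts_k\|^2$. The
condition on $m$ gives $h^3m^2/n\le\mu$ and $h^2m/n\le\mu$. So
Lemma~\ref{lem:mean} yields
\[
V\le\frac{2K\delta^2\sigma^2}{n}+\frac{2\bar c^2h^2}{n}\big(m^2G+2mV\big)
\le\frac{2K\delta^2\sigma^2}{n}+\frac{2\bar c^2\mu}{h}\,G+\frac V2 .
\]
Inserting the resulting bound for $V/2$ into Eq.~(\ref{eq:sum}), we get
\[
\eta\Big(1-\frac h2-2\bar c^2\mu\Big)G
\le\Delta+\frac{2KL\eta^2\delta^2\sigma^2}{n}.
\]
Dividing by $Kn\nu/(LN^\alpha)$ completes the proof.
\end{proof}

For $c_k\equiv1$ we may take $\delta=0$. The noise term then vanishes, and
we recover the order of the mini-batch SVRG rate of \citet{reddi}.

\end{document}
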